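# Sharp Gradient Estimates over Approximate Solution Sets of Problems with Quasiconvex Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a dichotomy of Ivanov, the gradient of a continuously differentiable quasiconvex function vanishes either at all or at none of its minimizers over a convex set. In this paper, we determine what remains of the dichotomy for $\varepsilon$-solutions. Let the feasible set be bounded and the gradient be Hölder of order $\alpha\in(0,2]$. If the gradient vanishes at one $\varepsilon$-solution, then it is $O(\varepsilon^\nu)$ at all of them, where $\nu=\alpha^2/(\alpha+1)^2$. If it vanishes at an exact solution, then the exponent improves to $\mu=\min\{\alpha^2/(\alpha^2+\alpha+1),1/2\}$. Both exponents are the best possible. For a Lipschitz gradient they equal $1/4$ and $1/3$, against $1/2$ for convex programs. The exponent $\mu$ reaches the convex value exactly when $\alpha\ge(1+\sqrt5)/2$. We also derive a stable form of the known characterizations of the solution set.

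## 1. Introduction

The description of a solution set through one known solution began in 1988 with Mangasarian [9], who showed that the gradient of a convex objective function takes a single value on the solution set. Related descriptions for nonsmooth convex, pseudolinear and essentially quasiconvex programs were given in [2], [8] and [11], respectively.

For a continuously differentiable quasiconvex function $f$, Ivanov [6, Lemma 6] found that there are just two possibilities:

(I) $\nabla f$ has no zero in the solution set, and its direction is the same at all solutions;

(II) $\nabla f$ vanishes at every solution.

His characterizations of solution sets in [6, 7] rest on this dichotomy.

These results concern exact solutions, whereas numerical methods return approximate ones. Mangasarian's theorem has a well-known stable form. If $f$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, $\bar x$ is a solution and $x$ is feasible, then [10, Theorem 2.1.5] gives
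$$\|\nabla f(x)-\nabla f(\bar x)\|^2\le 2L\,[f(x)-f(\bar x)].\tag{1}$$
We know of no such result for the dichotomy.

In this paper, we ask one question for each alternative. Under (I), how close to optimal can a feasible point with zero gradient be? Under (II), how large can the gradient be at an almost optimal point? For an $L$-Lipschitz gradient and a feasible set of diameter $D$, the respective answers are
$$f(x)-f(\bar x)\ge \frac{c\,\|\nabla f(\bar x)\|^4}{L(\|\nabla f(\bar x)\|+LD)^2}\qquad\text{and}\qquad \|\nabla f(x)\|^3\le CL^2D\,[f(x)-f(\bar x)],$$
with absolute constants $c,C>0$. We prove such estimates for the whole range of smoothness up to a Lipschitz Hessian, and we show by examples in the plane that their exponents cannot be improved.

## 2. Gradient Estimates over the Approximate Solution Set of a Quasiconvex Program

Let $\Gamma\subseteq\mathbb R^n$ be open and convex, and let $S\subseteq\Gamma$ be convex. Let $f:\Gamma\to\mathbb R$ be quasiconvex, that is, let its lower level sets be convex. Consider the problem
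$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in S.\tag{P}$$
We assume that its solution set $\bar S$ contains a point $\bar x$. In this section we normalize $f(\bar x)=0$, so that the set of $\varepsilon$-solutions is $\bar S_\varepsilon:=\{x\in S\mid f(x)\le\varepsilon\}$.

**Definition 2.1.** Let $0<\alpha\le2$. A differentiable function $f$ is *$\alpha$-smooth with constant $M$* on an open convex set iff $\|\nabla f\|\le M$ there and, for all points $z,z'$ of the set,

- $\|\nabla f(z)-\nabla f(z')\|\le M\|z-z'\|^\alpha$, when $\alpha\le1$;
- $\|\nabla^2f(z)\|\le M$ and $\|\nabla^2 f(z)-\nabla^2 f(z')\|\le M\|z-z'\|^{\alpha-1}$, when $\alpha>1$.

We work under the following hypothesis.

**(H$_\alpha$)** The function $f$ is $\alpha$-smooth on $\Gamma$ with constant $1$, the set $\Gamma$ contains the closed unit ball around each point of $S$, and $\operatorname{diam}S\le D$, where $D\ge1$.

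Any problem with $S$ compact and $f$ $\alpha$-smooth near $S$ takes this form after rescaling the variable and the function. The letters $c,C$ denote positive constants which may change from line to line. In this section they depend only on $\alpha$ and $D$, and in particular not on $n$. Put
$$r=1+\alpha,\qquad \beta=\min\{\alpha,1\},\qquad \nu=\frac{\alpha^2}{(\alpha+1)^2},\qquad \mu=\min\Big\{\frac{\alpha^2}{\alpha^2+\alpha+1},\frac12\Big\}.$$
Note that $\nu<\mu\le\beta/(1+\beta)$.

Under (H$_\alpha$), Taylor's formula gives the following estimates, whenever the points involved lie in $\Gamma$:
$$\|\nabla f(z+v)-\nabla f(z)\|\le\|v\|^\beta,\qquad f(z+v)\le f(z)+\nabla f(z)^Tv+\|v\|^{1+\beta},\tag{2}$$
$$\big|f(z+v)-f(z)-\nabla f(z)^Tv-\tfrac12v^T\nabla^2f(z)v\big|\le\|v\|^r,\tag{3}$$
$$\|\nabla f(z)-2\nabla f(z+v)+\nabla f(z+2v)\|\le2\|v\|^\alpha.\tag{4}$$
The quadratic term in (3) is omitted when $\alpha\le1$. Suppose that $\|e\|=1$ and $|f(z+ye)|\le N$ for $0\le y\le k$. Then (3), with $v=ke/2$ and $v=ke$, yields the Landau inequalities
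$$|e^T\nabla f(z)|\le C\Big(\frac Nk+k^\alpha\Big),\qquad |e^T\nabla^2f(z)e|\le C\Big(\frac N{k^2}+k^{\alpha-1}\Big),\tag{5}$$
the second one for $\alpha>1$.

We need two elementary lemmas.

**Lemma 1.** *Let $f$ be twice continuously differentiable and quasiconvex on $\Gamma$. If $\nabla f(z)=0$ and $z$ does not minimize $f$ over $\Gamma$, then $\nabla^2f(z)=0$.*

*Proof.* Let $H=\nabla^2f(z)$. If $v^THv<0$, then $f(z\pm tv)<f(z)$ for small $t>0$, contrary to quasiconvexity. Hence $H$ is positive semidefinite. If $f(w)<f(z)$, then $f\le f(z)$ on $[z,w]$. This gives $(w-z)^TH(w-z)\le0$, and so $H(w-z)=0$. Such points $w$ form a nonempty open set. Therefore $H=0$. ∎

**Lemma 2.** *Let (H$_\alpha$) hold. There exists a unit vector $e$ such that*
$$f(x+v)\ge0\quad\text{whenever}\quad x\in S,\ \|v\|\le1,\ e^Tv\ge0.\tag{6}$$
*For $x\in S$ and $G(x):=\max\{e^T\nabla f(x),0\}$ we have*
$$\|\nabla f(x)-G(x)e\|\le2f(x)^{\beta/(1+\beta)}.$$
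*In particular, $\nabla f(\bar x)=\|\nabla f(\bar x)\|e$. If $f\ge0$ on $\Gamma$, then also $\|\nabla f(x)\|\le2f(x)^{\beta/(1+\beta)}$.*

*Proof.* The set $\{f<0\}$ is open, convex and disjoint from $S$. If it is empty, any $e$ satisfies (6). Otherwise, the separation theorem provides $e$ with $e^Tz<e^Tx$ whenever $f(z)<0$ and $x\in S$. This implies (6).

Let $w=\nabla f(x)-G(x)e$. Then $e^Tw\le0$, $\nabla f(x)^Tw=\|w\|^2$ and $\|w\|\le1$. We may suppose that $w\ne0$ and $f(x)\le1$. By (6) and (2),
$$0\le f(x-hw/\|w\|)\le f(x)-h\|w\|+h^{1+\beta},\qquad 0<h\le1.$$
Divide by $h$ and let $h\to f(x)^{1/(1+\beta)}$. If $f\ge0$ on $\Gamma$, the same argument applies to $w=\nabla f(x)$. ∎

It remains to control the component of the gradient along $e$. We first compare two approximate solutions.

**Theorem 2.1.** *Let (H$_\alpha$) hold, $\varepsilon\ge0$ and $x,x'\in\bar S_\varepsilon$. Suppose that $\alpha\le1$ or $\nabla f(x')=0$. Then*
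$$\|\nabla f(x)\|\le C\big(\|\nabla f(x')\|^{\alpha/r}+\varepsilon^\nu\big).$$

*Proof.* It is enough to treat $0<\varepsilon\le1$. By Lemma 2, we may assume that $f$ takes negative values, and we only have to estimate $G(x)$. Put
$$a=\|\nabla f(x')\|,\qquad h=\varepsilon^{1/r},\qquad u(s,y)=f[x+s(x'-x)+ye].$$
By (3), together with Lemma 1 when $\alpha>1$, we have $f(x'+he)\le2\varepsilon+ah$. Quasiconvexity extends this bound to the triangle with vertices $x$, $x'$, $x'+he$. In view of (6),
$$0\le u(s,y)\le2\varepsilon+ah\qquad\text{for } 0<s\le1,\ 0\le y\le sh.$$
Now (5) gives $|u_y(s,0)|\le CE/s$, where $E=a+\varepsilon^{\alpha/r}\le2$. It follows from (4) that
$$G(x)\le|u_y(0,0)|\le C(E/s+s^\alpha),\qquad 0<s\le1/2.$$
The choice $s=E^{1/r}/4$ yields $G(x)\le CE^{\alpha/r}$, as required. ∎

**Remark 2.1.** Thus either $\nabla f$ has no zero in $\bar S_\varepsilon$, or $\|\nabla f\|\le C\varepsilon^\nu$ on all of $\bar S_\varepsilon$. Call $x\in S$ stationary if $\nabla f(x)^T(z-x)\ge0$ for all $z\in S$. Under alternative (I), a stationary point with nonzero gradient is a solution [6, Theorem 2.3]. Hence every nonoptimal stationary point exceeds the optimal value by at least $c\|\nabla f(\bar x)\|^{1/\nu}$.

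The exponent improves when the point of comparison is an exact solution.

**Theorem 2.2.** *Let (H$_\alpha$) hold. Suppose that $\alpha\le1$ or $\nabla f(\bar x)=0$. Then*
$$\|\nabla f(x)\|\le C\big(\|\nabla f(\bar x)\|^{\alpha/r}+f(x)^\mu\big)\qquad\text{for all }x\in S.$$

*Proof.* Put $\varepsilon=f(x)$, $a=\|\nabla f(\bar x)\|$ and $G=G(x)$. The case $\varepsilon=0$ is contained in Theorem 2.1, and the case $\varepsilon>1$ is trivial. By Lemma 2, it suffices to estimate $G$, assuming that $f$ takes negative values and that $G\ge K\varepsilon^{\beta/(1+\beta)}$. Here $K\ge12$ is a large constant depending only on $\alpha$ and $D$. The number $\delta:=2\varepsilon/G$ then satisfies
$$\delta\le2/K,\qquad \delta^{1+\beta}\le\varepsilon,\qquad \delta\le\delta^\beta\le G/12.\tag{7}$$
The constants below do not depend on $K$, so we may take $\delta$ as small as they require.

Consider the quasiconvex function
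$$u(s,y)=f[x+s(\bar x-x)+ye],\qquad 0\le s\le1,\quad |y|\le1.$$
It is nonnegative for $y\ge0$. By (3), together with Lemma 1 when $\alpha>1$,
$$|u(1,y)-ay|\le|y|^r.\tag{8}$$
By (2) and (7), $u(0,-\delta)\le\varepsilon-G\delta+\delta^{1+\beta}\le0$. Quasiconvexity on segments starting from $(0,-\delta)$ gives
$$u(s,y)\le u(s',y')\quad\text{if}\quad 0<s\le s'\le1,\quad y'=\frac{s'}s(y+\delta)-\delta\in[0,1].\tag{9}$$
In particular, $u(s,-(1-s)\delta)\le0\le u(s,0)$. We can therefore choose $y_s\in[-\delta,0]$ with $u(s,y_s)=0$ and $y_1=0$. Denote $A(s)=u_y(s,y_s)$, so that $A(1)=a$.

*Step 1: linearization at the points $(s,y_s)$.* Let $\theta=1/4$ if $\alpha\le1$, and $\theta=(\alpha-1)^2/(8\alpha)$ if $\alpha>1$. Put $W=\delta^{1-3\theta}$. We prove that
$$|u(s,y_s+k)-A(s)k|\le k\Big(\frac kR|A(s)|+2R^\alpha\Big)\tag{10}$$
whenever $s\in[0,1/2]\cup\{1\}$, $\delta\le R\le W/4$ and $0\le k\le R$.

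For $\alpha\le1$ this follows from (3), and for $s=1$ from (8). Let $\alpha>1$, so that $a=0$, and let $s\le1/2$. Put $\sigma=\delta^{(\alpha-1)/(2\alpha)}$. Then $2\delta\le\sigma\le1$, and (8), (9) give
$$0\le u(\sigma,y)\le(2\delta/\sigma)^r\qquad\text{for }0\le y\le\delta.$$
By (5) and the Hölder continuity of the Hessian,
$$|u_{yy}(0,0)|\le C\big(\delta^{\alpha-1}\sigma^{-r}+\sigma^{\alpha-1}\big)\le C\delta^{4\theta}.$$
Since $\varepsilon=G\delta/2\le GW/2$, it follows from (3) that
$$u(0,-W)\le W\big(-G/2+C\delta^{1+\theta}+\delta^{\alpha(1-3\theta)}\big).$$
The right-hand side is negative for small $\delta$, because $G\ge\delta$ and $\alpha(1-3\theta)>1$.

Hence $u\le0$ on the triangle with vertices $(0,-\delta)$, $(0,-W)$, $(1,0)$. This triangle contains $(s,y_s-R)$, since $-W/2\le y_s-R\le-\delta$. Thus
$$u(s,y_s-R)\le0\le u(s,y_s+R).$$
Expanding both values by (3), we find $\frac12|u_{yy}(s,y_s)|R\le|A(s)|+R^\alpha$. One more application of (3) proves (10).

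*Step 2: iteration from $\bar x$ towards $x$.* Let $J$ be the least positive integer with $2(D2^{-J})^\alpha\le G/4$. Since $G\le1\le D$, minimality and (7) give
$$2^{-J}\ge cG^{1/\alpha}\ge c\delta.\tag{11}$$
For $1\le j\le J$, take
$$s=2^{-j},\qquad\lambda=2^{j\theta},\qquad k=\lambda\delta,\qquad R=4\lambda^2\delta.$$
By (11), $\delta\le R\le C\delta^{1-2\theta}\le W/4$ when $\delta$ is small. Inequality (9) with $s'=2s$ reads
$$0\le u(s,y_s+k)\le u(2s,y_{2s}+k'),\qquad k'=2(y_s+k)+\delta-y_{2s}.$$
Here $0\le k'\le2k(1+1/\lambda)\le4k=R/\lambda$. Apply (10) to both values and divide by $k$:
$$\Big(1-\frac1{4\lambda}\Big)|A(s)|\le2\Big(1+\frac1\lambda\Big)^2|A(2s)|+10R^\alpha.$$
We have $(1-\frac1{4\lambda})^{-1}\le1+\frac1\lambda$ and $2\alpha\theta\le1/2$. Therefore the numbers $B_j=2^{-j}|A(2^{-j})|$ satisfy
$$B_0=a,\qquad B_j\le(1+2^{-j\theta})^3B_{j-1}+C2^{-j/2}\delta^\alpha.$$
Both $\prod_j(1+2^{-j\theta})^3$ and $\sum_j2^{-j/2}$ converge. Consequently, $B_j\le C(a+\delta^\alpha)$ for $0\le j\le J$.

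*Step 3: passage to the point $x$.* Let $s=2^{-J}$. By (4), (2) and the choice of $J$,
$$G=u_y(0,0)\le2|A(s)|+|A(2s)|+3\delta^\beta+G/4.$$
By (7) and Step 2, $Gs\le C(a+\delta^\alpha)$. Using (11), we obtain
$$G^{r/\alpha}\le C\big(a+(\varepsilon/G)^\alpha\big).$$
According to which term on the right is larger, $G\le Ca^{\alpha/r}$ or $G\le C\varepsilon^{\alpha^2/(\alpha^2+\alpha+1)}\le C\varepsilon^\mu$. ∎

## 3. Sharpness of the Estimates

Our model is the function $\rho^ry/s$ on the set $\rho\le s\le1$, $|y|\le s$, a multiple of the objective function in [6, Example 1]. Along a straight level line, its gradient drops from $\rho^\alpha$ to $\rho^r$. We shall see that a gradient of size $\rho^r$ can be brought to zero by bending the level curves by about $\rho^{r/\alpha}$. Describing a quasiconvex function by its level curves is a classical device, see [3].

Fix $0<\alpha\le2$ and three $C^\infty$ functions on $\mathbb R$:

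- $\xi(\tau)=1-\tau/\sqrt{1+\tau^2}$, so that $0<\xi<2$ and $\xi'(\tau)=-(1+\tau^2)^{-3/2}$;
- a convex function $m$ with $m(\sigma)=\max\{\sigma,0\}$ for $|\sigma|\ge1$;
- a nonincreasing function $p$ with $p(\tau)=1$ for $\tau\ge-1$ and $p(\tau)=|\tau|^{1/r}$ for $\tau\le-2$.

Let $(\rho_j)_{j\ge1}$ be positive numbers such that
$$\rho_1\le\frac1{16},\qquad\rho_{j+1}\le\frac{\rho_j}2,\qquad\sum_{j\ge1}\eta_j\le\Sigma<\infty,\quad\text{where}\quad\eta_j:=2^j\rho_j^r\rho_{j+1}^{-\alpha}.\tag{12}$$
Then $\rho_j\le2^{-j-3}$. In this section, $c$ and $C$ depend only on $\alpha$ and $\Sigma$. Define
$$\xi_j(t)=\xi(t/\rho_j^r),\qquad p_j(t)=\rho_j\,p(t/\rho_j^r),\qquad m_j(t,s)=p_j(t)\,m\Big(\frac{s+2^{-j}}{p_j(t)}\Big),$$
$$Y_0(t)=\int_0^t(\rho_1^{2r}+\tau^2)^{-\alpha/(2r)}\,d\tau,\qquad Y(t,s)=Y_0(t)-\sum_{j\ge1}\eta_j\xi_j(t)m_j(t,s).$$
The graph of $Y(t,\cdot)$ will be the level curve $\{f=t\}$. Denote also
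$$\Lambda(s)=-\sum_{j\ge1}\eta_j(s+2^{-j}),\qquad s_j=\rho_j-2^{-j},\qquad h_j=\sum_{i>j}\eta_i,$$
$$z^*=(0,\Lambda(0)),\qquad z_j=(s_j,\Lambda(s_j)),\qquad Q=\{(s,y)\mid-1\le s\le0,\ 0\le y-\Lambda(s)\le1\}.$$
The function $\Lambda$ is affine, and the parallelogram $Q$ contains $z^*$ and all $z_j$.

**Lemma 3.** *The equation $Y(t,s)=y$ defines a quasiconvex function $t=f(s,y)$ on $\mathbb R^2$. It is $\alpha$-smooth on every ball centered at $z^*$, with a constant depending only on $\alpha$, $\Sigma$ and the radius. Moreover:*

*(a) $f(z^*)=0$, $\nabla f(z^*)=0$, and $z^*$ is the only minimizer of $f$ over $Q$.*

*(b) If $|t|\le\rho_j^r$, then $c\rho_j^{-\alpha}\le Y_t(t,s_j)\le C\rho_j^{-\alpha}$ and*
$$Y(t,s)=Y_0(t)-\sum_{i\le j}\eta_i\xi_i(t)(s+2^{-i})\qquad\text{for }s_j\le s\le-3\cdot2^{-j-2}.\tag{13}$$

*(c) If $h_j/\rho_j$ is sufficiently small, then $0<f(z_j)\le C\rho_j^\alpha h_j$ and $f_y(z_j)\ge c\rho_j^\alpha$.*

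*Proof.* We have $m(\sigma)\ge\max\{\sigma,0\}$ and $0\le m'\le1$, whence $m(\sigma)-\sigma m'(\sigma)\ge0$. Therefore $m_j$ is nonnegative, convex in $s$ and nonincreasing in $t$. The series for $Y$ converges uniformly on bounded sets. Thus $Y$ is continuous and concave in $s$, and $Y(\cdot,s)$ is an increasing bijection of $\mathbb R$. It follows that $f$ is well defined and continuous. Its lower level sets $\{y\le Y(t,s)\}$ are convex.

*The terms of the series.* Put $q_j=\max\{\rho_j,|t|^{1/r}\}$. Then $p_j\le2q_j$, so the support of $m_j$ lies in the set $s\ge-2^{-j}-2q_j$. Let $1\le i+l\le3$. We claim that, in the Leibniz expansion of $\partial_t^i\partial_s^l(\xi_jm_j)$, every term in which $m_j$ is differentiated has absolute value at most
$$Cq_j^{1-ri-l}.\tag{14}$$

Let $t\le0$. Then $p_j\ge q_j/2$, $|p_j^{(k)}|\le Cq_j^{1-rk}$ and $|\xi_j^{(k)}|\le Cq_j^{-rk}$. The derivatives of order $k\ge1$ of $(\sigma,w)\mapsto w\,m(\sigma/w)$, $w>0$, are bounded by $Cw^{1-k}$. The chain rule gives (14).

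Let $t>0$. Then $m_j$ does not depend on $t$, and
$$|\xi_j^{(i)}|\le C(\rho_j/q_j)^2q_j^{-ri},\qquad|\partial_s^lm_j|\le C\rho_j^{1-l}\quad(l\ge1).$$
This gives (14), because $l\le3$.

Hence the differentiated series converge locally uniformly where $t\ne0$. Near a point $(0,s)$ with $s<0$, only finitely many $m_j$ are nonzero. Therefore $Y$ is $C^3$ outside $Z=\{t=0,\ s\ge0\}$, and there
$$Y_t\ge cq_1^{-\alpha}+\sum_j\eta_j|\xi_j'|m_j.\tag{15}$$

*The local scale.* Put $\ell=Y_t^{-1/\alpha}$ outside $Z$. By (15), $\ell\le Cq_1$. We prove that
$$\ell\le Cq_j\quad\text{whenever}\quad s\ge-2^{-j}-2q_j.\tag{16}$$
If $q_j\ge\rho_1$, then $q_j=q_1$ and there is nothing to prove. Otherwise $\rho_{i+1}\le q_j<\rho_i$ for some $i<j$. Then $|\xi_i'|\ge c\rho_i^{-r}$ and
$$m_i\ge s+2^{-i}\ge2^{-i-1}-2\rho_i\ge2^{-i-2}.$$
By (15), $Y_t\ge c\eta_i\rho_i^{-r}2^{-i}=c\rho_{i+1}^{-\alpha}\ge cq_j^{-\alpha}$. This is (16). In particular, $\ell$ tends to zero at every point of $Z$.

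Next we prove that
$$|\partial_t^i\partial_s^lY|\le C\ell^{1-ri-l},\qquad1\le i+l\le3.\tag{17}$$
The exponent is nonpositive. Thus the terms covered by (14) are controlled by (16) and $\sum\eta_j\le\Sigma$. Also $|Y_0^{(i)}|\le Cq_1^{1-ri}\le C\ell^{1-ri}$ for $i\ge1$. The remaining terms occur only when $l=0$. Since $|\xi_j^{(i)}|\le Cq_j^{r-ri}|\xi_j'|$, it follows from (15) and (16) that
$$\sum_j\eta_j|\xi_j^{(i)}|m_j\le C\ell^{r-ri}Y_t=C\ell^{1-ri}.$$

*Smoothness of $f$.* Outside the ray $Z'=\{(s,\Lambda(s))\mid s\ge0\}$, which corresponds to $Z$, the function $f$ is $C^3$ and $f_y=1/Y_t=\ell^\alpha$. Fix $(t_0,s_0)\notin Z$ and let $\ell_0=\ell(t_0,s_0)$. By (17), the function
$$(\tau,\sigma)\mapsto\ell_0^{-1}Y(t_0+\ell_0^r\tau,\ s_0+\ell_0\sigma)$$
has derivatives of orders one to three bounded by $C$ at the origin. Its $\tau$-derivative there equals $1$. Implicit differentiation and scaling back give
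$$\|\nabla^if\|\le C\ell^{r-i},\qquad i=1,2,3.\tag{18}$$

Regard $\ell=f_y^{1/\alpha}$ as a function of $z=(s,y)$, and set $\ell=0$ on $Z'$. It is continuous, and $\|\nabla\ell\|\le C$ outside $Z'$ by (18). Hence $\ell$ is $C$-Lipschitz on the plane.

Let $k=1$ if $\alpha\le1$, and $k=2$ otherwise, so that $0<r-k\le1$. By (18), the derivatives of $f$ of orders $1,\dots,k$ extend continuously by zero to $Z'$. Integration along segments transversal to $Z'$ shows that $f\in C^k(\mathbb R^2)$. If $\|z-z'\|<c\ell(z)$ with $c$ small, then $\ell\ge\ell(z)/2$ on $[z,z']$, and (18) with $i=k+1$ gives
$$\|\nabla^kf(z)-\nabla^kf(z')\|\le C\|z-z'\|^{r-k}.$$
Otherwise $\ell(z),\ell(z')\le C\|z-z'\|$, and the same bound follows from (18) with $i=k$. Together with (18) and $\ell(z)\le C\|z-z^*\|$, this proves the asserted smoothness.

*(a)* We have $z^*\in Z'$. Further, $Y(0,s)<\Lambda(s)$ for $s<0$, because $m_j(0,s)\ge s+2^{-j}$, with strict inequality for large $j$. Hence $f>0$ on $Q\setminus\{z^*\}$.

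*(b)* Let $(t,s)$ lie in the stated rectangle. For $i>j$ we have $s+2^{-i}\le-2\rho_j\le-p_i(t)$, so $m_i=0$. For $i\le j$ we have $s+2^{-i}\ge\rho_i=p_i(t)$, so $m_i=s+2^{-i}$. This proves (13), which in turn gives
$$Y_t(t,s_j)\le\sum_{i\le j}\rho_i^{-\alpha}+\eta_j\rho_j^{-\alpha}\le C\rho_j^{-\alpha}.$$
The lower bound follows from (16).

*(c)* By (13), $0<\Lambda(s_j)-Y(0,s_j)\le h_j$. By (b), $Y(t,s_j)-Y(0,s_j)\ge c\rho_j^{-\alpha}t$ for $0\le t\le\rho_j^r$. If $h_j\le c\rho_j$, then $f(z_j)$ lies in $(0,\rho_j^r]$, and both assertions follow from (b). ∎

**Example 1.** For small $\rho>0$, take $\rho_1=\rho$ and $\rho_j=4^{2-j}\rho^{r/\alpha}$ for $j\ge2$. Then $\eta_1=2$ and $h_1=8\cdot4^\alpha\rho^{r/\alpha}$, so (12) holds with $\Sigma=3$. We consider three feasible sets.

(i) Let $S=Q$. The gradient vanishes at the solution $z^*$. By Lemma 3(c),
$$0<f(z_1)\le C\rho^{\alpha+r/\alpha},\qquad\|\nabla f(z_1)\|\ge c\rho^\alpha\ge c\,f(z_1)^{\alpha^2/(\alpha^2+\alpha+1)}.$$

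(ii) Let $t=-2h_1\rho^r$, $\bar x=(s_1,Y(t,s_1))$ and $S=[\bar x,z^*]$. By (13), the concave function $Y(t,\cdot)$ coincides on $[s_1,-3/8]$ with
$$T(s)=Y_0(t)-\xi(-2h_1)(2s+1).$$
Hence $f\ge t$ on the half-plane $y\ge T(s)$. This half-plane contains $z^*$, because $T(0)\le-1-h_1\le\Lambda(0)$. Thus $\bar x$ is a solution, and $z^*$ is a feasible point with zero gradient. Its excess over the optimal value is $\varepsilon=-t\le C\rho^{r^2/\alpha}$. By Lemma 3(b),
$$\|\nabla f(\bar x)\|\ge c\rho^\alpha\ge c\,\varepsilon^\nu.$$

(iii) Let $S=\{(s,-2s-1)\mid s_1\le s\le-3/8\}$. By (13), $f=0$ on $S$, so every feasible point is a solution. On this segment $\nabla f=(2,1)/Y_t(0,s)$. By Lemma 3(b), its norm is at least $c\rho^\alpha$ at the left end and at most $C\rho^r$ at the right end.

**Example 2.** We now reproduce the behavior in (i) at infinitely many scales of a single problem. Let $\rho_1=1/16$. Given $\rho_j$, put $d_j=2^{rj}\rho_j$, choose $\eta_j\ge d_j$, and determine $\rho_{j+1}$ from the formula for $\eta_j$ in (12). For any such choices,
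$$\rho_{j+1}\le2^{-j}\rho_j,\qquad d_{j+1}\le2^{r-j}d_j.$$
Consequently, $\sum_{i\ge j}d_i\le Cd_j$ and $j=o(\log(1/\rho_j))$.

We take $\eta_j=d_j$, except at indices $j_1<j_2<\cdots$ chosen as follows. Start with $j_0=0$ and $\omega_1=1$. Let $j_k$ be the first $j>j_{k-1}$ with $\max\{d_j,\rho_j^{1/k}\}\le\omega_k$. Set $\eta_{j_k}=\omega_k$, and then $\omega_{k+1}=d_{j_k+1}$.

We have $\sum\eta_j\le1+2\sum d_j$, so (12) holds. For $j=j_k$ and $k\to\infty$,
$$h_j\le2\sum_{i>j}d_i\le C2^{rj}\big(2^j\rho_j^{\,r-1/k}\big)^{1/\alpha}=\rho_j^{\,r/\alpha-o(1)}.$$
Since $r/\alpha>1$, Lemma 3(c) applies for large $k$. It gives
$$\frac{f_y(z_{j_k})}{f(z_{j_k})^{\mu'}}\to\infty\qquad\text{for every }\mu'>\frac{\alpha^2}{\alpha^2+\alpha+1}.\tag{19}$$

**Theorem 3.1.** *Let $0<\alpha\le2$.*

*(a) The exponent $\nu$ in Theorem 2.1 cannot be increased, even if $x\in\bar S$ and $\nabla f(x')=0$.*

*(b) There is a problem satisfying (H$_\alpha$), with a unique solution $\bar x$ and $\nabla f(\bar x)=0$, such that $\|\nabla f\|/[f-f(\bar x)]^{\mu'}$ is unbounded on $S\setminus\{\bar x\}$ for every $\mu'>\mu$. Thus $\mu$ cannot be increased in Theorem 2.2, even if $C$ may depend on the problem.*

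*(c) For $\alpha\le1$, the exponent $\alpha/r$ cannot be increased in either theorem.*

*Proof.* The feasible sets above lie in a ball around $z^*$ whose radius depends only on $\alpha$. By Lemma 3, they satisfy (H$_\alpha$) with a fixed $D$ after $f$ is divided by a fixed constant. Parts (a) and (c) follow from Example 1(ii) and (iii) as $\rho\to0$. If $\mu<1/2$, part (b) follows from (19) with $S=Q$. If $\mu=1/2$, take a small multiple of $x^2$ and $S=[0,1]$. ∎

## 4. Comparisons

Here we relate the estimates to earlier results.

If $f$ is convex or pseudoconvex, then alternative (II) means that $\bar x$ minimizes $f$ over $\Gamma$. For a Lipschitz gradient, the bound $\|\nabla f\|^2\le C[f-f(\bar x)]$ is then Glaeser's inequality for nonnegative functions [4]; its standard proof is the one used in Lemma 2. A quasiconvex function may fall below $f(\bar x)$ immediately outside $S$, and that argument no longer applies. Our results determine the smoothness at which the inequality returns.

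**Corollary 1.** *For $0<\alpha\le2$, the following statements are equivalent:*

*(i) $\alpha\ge(1+\sqrt5)/2$.*

*(ii) For every problem satisfying (H$_\alpha$) with $\nabla f(\bar x)=0$, there is $C$ such that $\|\nabla f\|^2\le C[f-f(\bar x)]$ on $S$.*

*(iii) For every such problem, $\sqrt{f-f(\bar x)}$ is Lipschitz on $S$.*

*Proof.* Statement (i) means that $\alpha^2\ge\alpha+1$, that is, $\mu=1/2$. It implies (ii) by Theorem 2.2. If (ii) holds, then the functions $\sqrt{f-f(\bar x)+\varepsilon}$, $\varepsilon>0$, have uniformly bounded gradients on the convex set $S$. Letting $\varepsilon\to0$, we get (iii). If (i) fails, then (19) holds with $\mu'=1/2$. The vertical direction is feasible at the points $z_j\in Q$, so (iii) fails. ∎

In particular, on a compact feasible set three continuous derivatives suffice for the inequality in (ii), and two do not.

We have not used the dichotomy itself. Its proof in [6, Lemma 6] passes to the limit in the normalized gradient, which presupposes that the limiting gradient is nonzero. The triangle in the proof of Theorem 2.1 avoids this step, and for exact solutions it needs only $f\in C^1$. Indeed, let $x,x'\in\bar S$ and $\nabla f(x')=0$. In the notation of that proof,
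$$0\le u(s,y)\le u(1,y/s)=o(y)\quad\text{as }y\downarrow0.$$
Hence $u_y(s,0)=0$ for $s>0$, and $e^T\nabla f(x)=0$ by continuity. Since (6) holds for small $v$, the vector $\nabla f(x)$ is a multiple of $e$. Therefore it vanishes.

Under alternative (I), Theorems 2.1 and 2.3 in [6] characterize the solutions by the direction of $\nabla f(x)$ and by the products $\nabla f(\bar x)^T(x-\bar x)$ and $\nabla f(x)^T(x-\bar x)$. The next result gives a stable form of these characterizations and takes the place of (1).

**Corollary 2.** *Let $f$ be quasiconvex on $\mathbb R^n$ with $L$-Lipschitz gradient, and let $\operatorname{diam}S\le D$, where $L,D>0$. For $x\in S$, put $\varepsilon=f(x)-f(\bar x)$ and $a=\|\nabla f(\bar x)\|$. There are absolute constants $c,C>0$ with the following properties.*

*(I) Let $a>0$ and $\kappa=1+LD/a$. If $\varepsilon\le ca^2/(L\kappa^2)$, then*
$$\|\nabla f(x)\|\ge\frac a{C\kappa},\qquad\Big\|\frac{\nabla f(x)}{\|\nabla f(x)\|}-\frac{\nabla f(\bar x)}{\|\nabla f(\bar x)\|}\Big\|\le\frac{C\kappa\sqrt{L\varepsilon}}a,$$
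$$\frac1{C\kappa}\nabla f(\bar x)^T(x-\bar x)\le\varepsilon\le C\kappa\,\nabla f(x)^T(x-\bar x).\tag{20}$$

*(II) If $a=0$, then $\|\nabla f(x)\|^3\le CL^2D\varepsilon$.*

*Proof.* The statement is invariant under rescaling of the variable and of the function. We may therefore assume that $f(\bar x)=0$, $L=1$ and $D+a=1$. Then $f/4$ satisfies (H$_1$), with diameter bound $1$, on the open ball of radius $3$ around $\bar x$. Part (II) follows from Theorem 2.2.

In part (I) we have $\kappa=1/a$ and $\varepsilon\le ca^4$. Let $b=\|\nabla f(x)\|$. Theorem 2.1 gives $a^2\le C(b+\sqrt\varepsilon)$. If $c$ is small, it follows that $b\ge a^2/(2C)$ and $b\ge8\sqrt\varepsilon$.

Let $e=\nabla f(\bar x)/a$ and $G=\max\{e^T\nabla f(x),0\}$. Lemma 2, applied to $f/4$, gives $\|\nabla f(x)-Ge\|\le4\sqrt\varepsilon$. Therefore
$$\|\nabla f(x)/b-e\|\le8\sqrt\varepsilon/b\le C\sqrt\varepsilon/a^2,\qquad G\ge b/2\ge4\sqrt\varepsilon.$$

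To prove (20), recall that $f(z')\le f(z)$ implies $\nabla f(z)^T(z'-z)\le0$ for a differentiable quasiconvex function [1]. With $\delta=2\varepsilon/G$ we have $f(x-\delta e)\le-\varepsilon+\delta^2/2\le0$. Hence
$$\nabla f(\bar x)^T(x-\bar x)\le a\delta\le C\varepsilon/a.$$
With $h=\varepsilon/(2a)\le a$ we have $f[\bar x+h\nabla f(x)/b]\le ah+h^2/2\le\varepsilon$. Hence
$$\nabla f(x)^T(x-\bar x)\ge bh\ge a\varepsilon/C.\qquad∎$$

The last step is the supporting hyperplane argument of [10, Lemma 3.2.1]; the new ingredient is the lower bound on $b$. The right-hand inequality in (20) is the weak quasi-convexity condition of Hardt, Ma and Recht [5]. Under alternative (I), it therefore holds automatically up to the level $ca^2/(L\kappa^2)$ above the optimal value. For large $\kappa$, Example 1(ii) shows that this level is sharp up to a constant factor.

Finally, no additional smoothness can raise $\mu$ above $1/2$, as the function $x^2$ shows. We have not determined the best exponent in Theorem 2.1 for functions smoother than those with a Lipschitz Hessian.
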